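# Autoencoders for Gaussian Nonlinear Factor Models: Polynomial-Time Rates and Conditional Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A least-squares autoencoder recovers the common component of an $N\times T$ panel with $K$ factors and $\beta$-smooth loadings at rate $N^{-1}+T^{-\alpha}$, up to logarithms, where $\alpha=2\beta/(2\beta+K)$. This guarantee requires the solution of a nonconvex problem. We ask which rate can be computed. Assume i.i.d. factors with a density bounded below, i.i.d. Gaussian errors, and polynomially related $N$ and $T$. If $\beta\ge K$ or $T\le N^2$, the best polynomial-time rate is

$$N^{-1}+T^{-\alpha}+\min\{N^{-1/2},(NT)^{-\alpha/2}\},$$

up to arbitrarily small powers of $NT$. The lower bound is conditional on a bipartite planted clique conjecture of Brennan and Bresler. For every $\beta$ and $K$, it gives panel shapes for which no efficient training method attains the least-squares rate. The upper bound is unconditional. It is attained in and out of sample by a piecewise linear autoencoder, without pervasiveness or identification conditions.

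**Key words:** Nonlinear Factor Models, Autoencoders, PCA, Statistical–Computational Gaps, Planted Clique

## 1 Introduction

Principal component analysis (PCA) is the standard estimator of linear factor models because it is both accurate and easy to compute. Autoencoders (AEs) are its nonlinear counterpart, and Shen and Xiu (2024) establish their accuracy. For integer $\beta$, with an encoder rich enough to interpolate the factors, their least-squares AE has in-sample error $N^{-1}+T^{-\alpha}$, up to logarithms. In the same model, PCA attains $\min(N,T)^{-\alpha}$ by the low-rank approximation argument of Xu (2018). The gain from nonlinearity therefore lies in long panels, where $T$ is much larger than $N$.

The AE guarantee concerns a global minimizer of a nonconvex loss. Does any efficient algorithm share it? If not, how much of the gain over PCA is available, and does that gain extend to new observations? We study these questions for i.i.d. factors with a density bounded below and i.i.d. Gaussian errors. We obtain three results.

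First, part of the gain cannot be computed. Under a bipartite planted clique conjecture, and for polynomially related $N$ and $T$, every polynomial-time estimator incurs the additional error $\min\{N^{-1/2},(NT)^{-\alpha/2}\}$, up to logarithms. This covers every network architecture and every efficient training method.

Second, we construct a polynomial-time AE whose error matches this bound, up to $(NT)^\epsilon$, unless $N^2<T<N^{2K/\beta}$. That window is empty when $\beta\ge K$. Inside it we prove a weaker upper bound. The guarantee holds out of sample at every value of the factors, and the estimator needs only upper bounds on $K$ and $\beta$.

Third, the two bounds give a complete phase diagram for $\beta\ge K$, conditional on the conjecture. In a long panel, an efficient method has effective sample size $\sqrt{NT}$. This is the geometric mean of the effective sample sizes of PCA and of the least-squares AE. Efficient methods reach the error $N^{-1}$ at $T=N^{1+K/\beta}$, whereas least squares reaches it at $T=N^{1+K/(2\beta)}$.

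Our work relates to efficient estimation of nonlinear factor models. Agarwal et al. (2021) and Freeman and Weidner (2023) analyze linear methods. Feng (2023) obtains nonparametric rates by local PCA, under a condition that distances between common components reveal distances between factors. Manifold fitting, as in Fefferman et al. (2023), assumes positive reach. The out-of-sample theorem of Shen and Xiu (2024) assumes pervasiveness. Like their in-sample Theorem 1, we assume only smoothness of the loadings.

Our work also draws on Gaussian mixture clustering. The thresholds behind our rates appear in lower bounds against low-degree polynomials by Even et al. (2025) and Carpentier and Verzelen (2026). Luo and Gao (2024) transfer such bounds from block models to smooth graphons. The nested projections in our forward pass originate with Liu and Li (2022). They are developed by Diakonikolas and Kane (2024) and, with Gaussian splitting, by Do Ngoc Tuan and Dao Quang Hiep (2026). Those papers treat finite mixtures and related models. Here the signal is a continuous surface that may intersect itself, and we need the exact sample-size exponent. We obtain it by combining a sharp analysis of each layer with a backward pass and a multiscale boosting scheme. Our reduction uses the Gaussianization and rotation devices of Ma and Wu (2015), Brennan et al. (2018), and Brennan and Bresler (2020).

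Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The appendix contains the proofs.

**Notation.** We write $n=NT$, $[T]=\{1,\dots,T\}$, and $\alpha=2\beta/(2\beta+K)$, and assume $N,T\ge2$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. For a family $\mathcal V$ of subspaces, $\operatorname{dist}(x,\mathcal V)$ is the distance from $x$ to their union. Constants in $\lesssim$ and $\asymp$ do not depend on $N$ or $T$.

## 2 Model Setup

### 2.1 Nonlinear Factor Model

We observe the $N\times T$ matrix $X$ with columns

$$X_t=X_t^\star+U_t,\qquad X_t^\star=\varphi(F_t),\qquad \varphi=(\varphi_1,\dots,\varphi_N)^\top .$$

**Assumption 1 (Factors and errors).** *The $F_t$ are i.i.d. on $[0,1]^K$ with density at least $c_0\in(0,1]$. The $U_{it}$ are i.i.d. $\mathcal N(0,1)$ and independent of the factors.*

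**Assumption 2 (Smoothness).** *Let $\beta>0$ and $\ell=\lceil\beta\rceil-1$. Each $\varphi_i$ and its partial derivatives up to order $\ell$ are bounded by $B$. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $B$.*

Assumption 1 is stronger than its counterpart in Shen and Xiu (2024), so our lower bounds also apply to their model. The risk of an estimator is

$$\mathcal R(\widehat X)=\sup\ (NT)^{-1}\,\mathbb E\|\widehat X-X^\star\|_F^2 ,$$

where the supremum is over all models satisfying both assumptions.

Algorithms may be randomized. We treat arithmetic, eigendecompositions, and Gaussian and uniform draws as exact. See Ma and Wu (2015) on discretization.

### 2.2 A Piecewise Linear Autoencoder and Its Training

Our AE is specified by a dictionary $\mathcal V$ of subspaces of $\mathbb R^N$, each of dimension at most $D$. The encoder maps $x$ to the label of the nearest subspace and the coordinates of its projection there. The decoder returns that projection, denoted $\widehat g(x)$.

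Training has two integer parameters: the bottleneck size $D$ and a depth $q\ge2$. Set

$$J=\lceil\log_2 n\rceil,\qquad M=\lceil n^{1/q}\log^2n\rceil,\qquad L=(J+1)\{1+DM(q+2)^2\}.$$

**Replicates.** Draw independent standard Gaussian $N\times T$ matrices $Z^1,\dots,Z^L$, with average $\bar Z$, and put $Y^l=X+\sqrt L(Z^l-\bar Z)$. Corresponding noise entries in replicates $l$ and $l'$ have covariance $1+L(1_{\{l=l'\}}-1/L)$. Given the factors, the $Y^l$ are therefore independent copies of the panel with error variance $L$.

**Direction search.** This subroutine takes a width $r$, a radius $R$, a subspace $V$, a set of periods $S$, and a target period $a$. It looks for a direction correlated with the part of $X_a^\star$ that $V$ misses. Let $\Pi$ be the projection onto $V^\perp$, and set

$$y_t=\Pi Y_t/(5R),\qquad \sigma^2=L/(5R)^2,\qquad d=\min\{r,\lceil\sigma^{-2}\rceil\}.$$

Superscripts distinguish replicates. Each step below, and each layer of step 2, uses new ones.

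1. *Neighbors.* Select the $\lceil T/r\rceil$ periods $t\in S$ with the largest $\langle y_t^1,y_a^2\rangle$. Let $v_0$ be the average of $y_t^3$ over them.

2. *Forward pass.* For $j=1,\dots,q$, define multilinear maps by $\Phi_1(x_1)=x_1$, $H_j=W_j\Phi_j$, and, for $j\geq2$,
$$\Phi_j(x_1,\dots,x_j)=H_{j-1}(x_1,\dots,x_{j-1})\otimes W_1x_j .$$
To obtain $W_j$, compute the orthonormal eigenvectors of the symmetric part of
$$\frac1T\sum_{t\in S}\Phi_j(y_t^1,\dots,y_t^j)\,\Phi_j(y_t^{j+1},\dots,y_t^{2j})^\top ,$$
in decreasing order of eigenvalue. Among those that exist, numbers $1,\dots,d$ form the *head* and numbers $d+1,\dots,r$ form the *tail*. A fair coin selects one of these two blocks as the rows of $W_j$.

3. *Backward pass.* Let $g_q$ be a vector of independent random signs, scaled to unit length, with the dimension of $H_q$. For $j=q,\dots,1$, set
$$g_{j-1}=G_jy_a^j,\qquad v_j=G_j^\top g_{j-1}.$$
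Here $G_1=g_1^\top W_1$. For $j\ge2$, the matrix $G_j$ is defined by $u^\top G_jx=g_j^\top W_j(u\otimes W_1x)$ for all $u,x$.

The output is $v_0,\dots,v_q$. A vector is set to zero if it is undefined because $S$ is too small or a selected block is empty.

**Training.** Carry out the following for each width $r\in[T]$. Start with $V_A=\{0\}$ for every nonempty $A\subset[T]$ with $|A|\le D$. Then run one round for each $R=2^J,2^{J-1},\dots,1$:

- *Refit.* With a new replicate, let $\widetilde X_t$ be the projection of $Y_t$ onto the nearest $V_A$. For every $A$, add $\operatorname{span}\{\widetilde X_a:a\in A\}$ to the dictionary $\mathcal V$.
- *Screen.* Set $S_A=\{t:\operatorname{dist}(\widetilde X_t,V_A)\le3R\}$.
- *Enlarge.* For every $A$ and every $a\in A$, repeat $M$ times: run the direction search on $(r,R,V_A,S_A,a)$ with new replicates, and enlarge $V_A$ by the span of its output.

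Each round has its own block of replicates, which different pairs $(r,A)$ may share. Thus $L$ replicates suffice, and $\dim V_A\le L$ throughout. The running time is $O(n^{D+C})$ for an absolute constant $C$.

To estimate $X^\star$ itself, split the periods into two halves. Train on each half and apply $\widehat g$ to the other. We call the result $\widehat X^{\rm AE}$.

## 3 Main Theoretical Results

Define

$$\rho=N^{-1}+T^{-\alpha}+\min\{N^{-1/2},\,(NT)^{-\alpha/2}\},$$

$$\bar\rho=N^{-1}+T^{-\alpha}+\min\{N^{-1/2},\,(NT)^{-\alpha/2}+(NT^{1/4})^{-\alpha}\}.$$

The extra term $(NT^{1/4})^{-\alpha}$ is $O((NT)^{-\alpha/2})$ if $T\lesssim N^2$. It is $O(N^{-1})$ if $T\gtrsim N^{2K/\beta}$. In either case $\bar\rho\asymp\rho$.

### 3.1 Recovery of the Common Components in Polynomial Time

**Theorem 1.** *Suppose Assumptions 1–2 hold. Fix $\epsilon\in(0,1)$, $q>2/\epsilon$, and $D\ge\binom{K+\ell}{K}$. With probability at least $1-n^{-2}$,*

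$$\sup_{f\in[0,1]^K}N^{-1}\operatorname{dist}(\varphi(f),\mathcal V)^2\lesssim n^\epsilon\bar\rho. \tag{1}$$

*Moreover, for a new error $U\sim\mathcal N(0,I_N)$,*

$$\sup_{f\in[0,1]^K}N^{-1}\mathbb E\|\widehat g(\varphi(f)+U)-\varphi(f)\|^2\lesssim n^\epsilon\bar\rho,\qquad \mathcal R(\widehat X^{\rm AE})\lesssim n^\epsilon\bar\rho. \tag{2}$$

*The constants depend only on $K,\beta,B,c_0,\epsilon,q,D$.*

The theorem places no restriction on the relative size of $N$ and $T$. The estimator does not use $K$, $\beta$, $B$, or $c_0$. A model may have several representations with different numbers of factors. The bound then holds for all those that satisfy the assumptions and the condition on $D$.

The error variance need not be known. Suppose the error standard deviation lies in a known compact subinterval of $(0,\infty)$. Train on $X/s$ for every $s$ in a grid of mesh $n^{-3}$ over that interval, and pool the dictionaries. At the nearest grid point, the data are within $O(n^{-2})$ in total variation of a panel with unit error variance. The proof of (2) then applies.

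### 3.2 Statistical and Computational Lower Bounds

We first record two benchmarks, which follow from standard arguments.

**Proposition 1.** *Every estimator satisfies $\mathcal R(\widehat X)\gtrsim N^{-1}+T^{-\alpha}$. In addition, for each $N$, some model satisfying Assumptions 1–2 has*

$$\inf_{P\in\mathbb R^{N\times N}}N^{-1}\mathbb E\|PX_t-X_t^\star\|^2\gtrsim N^{-\alpha}.$$

Thus no linear reconstruction of a new observation improves on $N^{-\alpha}$ in the worst case, however long the training sample.

For the computational bound, consider an $N\times T'$ binary matrix whose columns are divided into $k_2$ known groups of equal size. Under the null hypothesis, its entries are independent fair bits. Under the alternative, we also choose $k_1$ rows uniformly and one column uniformly from each group, and set the resulting submatrix to one.

**Assumption 3 (Bipartite planted clique).** *Consider any sequence of such problems in which $N$ and $T'$ diverge and are polynomially related, $k_1=o(\sqrt N)$, and $k_2=o(\sqrt{T'})$. No polynomial-time test has both error probabilities tending to zero.*

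This is a form of the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3). It is unproved, and we do not know whether it follows from the ordinary planted clique conjecture.

**Theorem 2.** *Suppose Assumption 3 holds. Fix $K,\beta,B,c_0$ and $\tau>0$, and let $T\asymp N^\tau$. Every polynomial-time estimator satisfies*

$$\liminf_{N\to\infty}\ \frac{\mathcal R(\widehat X)\,\log^4N}{\rho}>0 .$$

The rate $\rho$ is polynomially larger than $N^{-1}+T^{-\alpha}$ exactly when

$$\max\{1,1/(2\alpha)\}<\tau<1+K/\beta .$$

This interval is never empty. Within it, under Assumption 3, no polynomial-time algorithm computes the fitted values of the least-squares AE of Shen and Xiu (2024) with an interpolating encoder. Nor does any efficient substitute attain its rate. The bound also applies to out-of-sample reconstruction, since sample splitting turns such a method into an estimator of $X^\star$.

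### 3.3 The Optimal Polynomial-Time Rate

Theorems 1 and 2 together give the following.

**Corollary 1.** *Suppose Assumption 3 holds and $T\asymp N^\tau$, where $0<\tau\le2$ or $\tau\ge2K/\beta$. The supremum of the exponents $e$ for which some polynomial-time estimator has $\mathcal R(\widehat X)=O(N^{-e})$ is*

$$\min\Big\{1,\ \alpha\tau,\ \max\Big(\frac12,\frac{\alpha(1+\tau)}2\Big)\Big\}.$$

*If $\beta\ge K$, this holds for every $\tau>0$.*

Table 1 displays the case $\beta\ge K$.

| Panel length | PCA | Best polynomial time | Least-squares AE |
|---|---|---|---|
| $T\le N$ | $T^{-\alpha}$ | $T^{-\alpha}$ | $T^{-\alpha}$ |
| $N\le T\le N^{1+K/(2\beta)}$ | $N^{-\alpha}$ | $(NT)^{-\alpha/2}$ | $T^{-\alpha}$ |
| $N^{1+K/(2\beta)}\le T\le N^{1+K/\beta}$ | $N^{-\alpha}$ | $(NT)^{-\alpha/2}$ | $N^{-1}$ |
| $T\ge N^{1+K/\beta}$ | $N^{-\alpha}$ | $N^{-1}$ | $N^{-1}$ |

*Table 1: Rates for $\beta\ge K$, up to factors $n^\epsilon$. Optimality of $(NT)^{-\alpha/2}$ uses Assumption 3. The last column is the in-sample result of Shen and Xiu (2024) for integer $\beta$.*

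We do not determine the rate in the window $N^2<T<N^{2K/\beta}$. The extra term in $\bar\rho$ corresponds to a squared separation $k/T^{1/4}$ among $k$ clusters. Carpentier and Verzelen (2026) find the same threshold for low-degree clustering with orthogonal centers. This suggests that $\rho$ is not attainable throughout the window, but we have no reduction proving it.

## 4 Conclusion

In long Gaussian panels with loadings of smoothness $\beta\ge K$, an efficient nonlinear method improves polynomially on PCA without any pervasiveness condition. Under the bipartite planted clique conjecture, it cannot realize all of the improvement promised by least squares. Our estimator identifies the boundary and is not intended for practical use. Open problems include the window $N^2<T<N^{2K/\beta}$, heteroskedastic or non-Gaussian errors, and whether gradient descent attains $\rho$.

## Appendix A: Proof of Theorem 1

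### A.1 Auxiliary Lemmas

**Lemma 1 (Selection).** *Let $\mathcal V$ be a fixed finite family of subspaces of dimension at most $p$. Let $y=\theta+z$ with $z\sim\mathcal N(0,s^2I)$, and let $\widehat\theta$ be a point of their union nearest to $y$. For $x>0$, with probability at least $1-e^{-x}$,*

$$\|\widehat\theta-\theta\|\le\operatorname{dist}(\theta,\mathcal V)+2s\big(\sqrt{2p}+\sqrt{2\log|\mathcal V|+2x}\big).$$

*Proof.* Let $\theta^0\in V^0$ be a point of the union nearest to $\theta$. Let $\zeta$ be the largest norm of the projection of $z$ onto $V+V^0$, over $V\in\mathcal V$. Expanding $\|y-\widehat\theta\|^2\le\|y-\theta^0\|^2$ gives

$$\|\widehat\theta-\theta\|^2-\|\theta^0-\theta\|^2\le2\langle z,\widehat\theta-\theta^0\rangle\le2\zeta\big(\|\widehat\theta-\theta\|+\|\theta^0-\theta\|\big).$$

Hence $\|\widehat\theta-\theta\|\le\|\theta^0-\theta\|+2\zeta$. Gaussian concentration and a union bound control $\zeta$. ∎

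Next, divide $[0,1]^K$ into $k$ equal cubes, called cells. Divide each cell into $m^K$ equal cubes, called subcells.

**Lemma 2 (Anchors).** *There are $m_0,\Lambda\ge1$, depending only on $K$ and $\ell$, and $\Delta\lesssim\sqrt N k^{-\beta/K}$ with the following property. Suppose $m\ge m_0$ and every subcell contains some $F_t$. Then each cell $Q$ has a set $A_Q$ of at most $D$ periods, with factors in $Q$, such that for every orthogonal projection $\Pi$ and $e=\max_{a\in A_Q}\|\Pi X_a^\star\|$:*

*(i) $\|\Pi\varphi(f)\|\le\Lambda e+\Delta$ for all $f\in Q$;*

*(ii) $\|\Pi(\varphi(f)-X_a^\star)\|\le\Lambda e/m+\Delta$ for all $a\in A_Q$ and all $f$ in the subcell of $F_a$.*

*Proof.* Fix $\binom{K+\ell}{K}$ nodes in the unit cube at which interpolation by polynomials of degree at most $\ell$ is uniquely solvable. The inverse of the interpolation matrix is continuous in the nodes. So there are $m_0,\Lambda$ such that, after each node is moved by at most $1/m_0$ in sup norm, the Lagrange polynomials $p_a$ exist and satisfy, on the cube,

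$$\sum_a|p_a(x)|\le\Lambda,\qquad \sum_a|p_a(x)-p_a(x')|\le\Lambda\|x-x'\|_\infty .$$

Rescale to $Q$, and choose one $F_a$ in the subcell of each node. By Taylor's theorem, $\varphi$ is within $O(\sqrt Nk^{-\beta/K})$ on $Q$ of a vector-valued polynomial of degree at most $\ell$. Interpolation reproduces that polynomial, so

$$\Big\|\varphi(f)-\sum_ap_a(f)X_a^\star\Big\|\le\Delta\quad\text{on }Q .$$

This gives (i). For (ii), also use $X_a^\star=\sum_{a'}p_{a'}(F_a)X_{a'}^\star$. ∎

**Lemma 3 (One layer).** *Let $p\le n^2$, $r\le T$, and $S\subset[T]$. For $t\in S$, let $w_t\in\mathbb R^p$ be fixed with $\|w_t\|\le1$. Let the vectors $\xi_t,\xi_t'$ be mutually independent and centered, with $\operatorname{Cov}(\xi_t)=\operatorname{Cov}(\xi_t')=C_t$. Suppose their coordinates are polynomials of degree at most $q$ in Gaussian variables, and*

$$\Big\|T^{-1}\sum_tC_t\Big\|\le s_1,\qquad \max_t\operatorname{tr}C_t\le s_2 .$$

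*Let $\Sigma=T^{-1}\sum_tw_tw_t^\top$, and let $\widehat\Sigma$ be the symmetric part of $T^{-1}\sum_t(w_t+\xi_t)(w_t+\xi_t')^\top$. Outside an event of probability at most*

$$C(q)\,r\,\big\{\sqrt{s_1s_2/T}+(s_2+rs_1)/T\big\}\log^{q+2}n, \tag{3}$$

*we have $u^\top\Sigma u\le7/i$ for every $i\in[r]$ and every unit vector $u$ orthogonal to the $i$ leading eigenvectors of $\widehat\Sigma$.*

*Proof.* We use two published inequalities. For independent centered $p\times p$ matrices $Z_t$, Theorem I of Tropp (2016) gives

$$\mathbb E\Big\|\sum_tZ_t\Big\|^2\lesssim \max\Big\{\Big\|\sum_t\mathbb EZ_tZ_t^\top\Big\|,\Big\|\sum_t\mathbb EZ_t^\top Z_t\Big\|\Big\}\log n+\mathbb E\max_t\|Z_t\|^2\log^2n. \tag{4}$$

For a polynomial $P$ of degree at most $q$ in Gaussian variables and $h\ge1$, hypercontractivity gives $\|P\|_{L^{2h}}^2\le(2h)^q\|P\|_{L^2}^2$ (Janson, 1997, Chapter 5). Taking $h=\log n$ and summing over coordinates yields $\mathbb E\max_t\|\xi_t\|^2\lesssim s_2\log^qn$. The same holds for $\xi_t'$.

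Put $\bar w_t=(\Sigma+I/r)^{-1/2}w_t$. Then $\|\bar w_t\|^2\le r\le T$ and $T^{-1}\sum_t\bar w_t\bar w_t^\top\preceq I$. Define

$$E_1=T^{-1}\sum_t\bar w_t(\xi_t+\xi_t')^\top,\qquad E_2=T^{-1}\sum_t\xi_t\xi_t'^\top .$$

The maximum in braces in (4) is at most $2(s_2+rs_1)/T$ for $E_1$, and at most $s_1s_2/T$ for $E_2$. The expected maxima are $O(T^{-1}s_2\log^qn)$ and $O(T^{-2}s_2^2\log^{2q}n)$, respectively. By Markov's inequality, $\frac12\|E_1\|^2+\|E_2\|\le1/(2r)$ outside an event of probability at most (3). In that case, for every unit vector $u$,

$$|u^\top(\widehat\Sigma-\Sigma)u|\le\|(\Sigma+I/r)^{1/2}u\|\,\|E_1\|+\|E_2\|\le\tfrac12u^\top\Sigma u+1/r .$$

Since $\operatorname{tr}\Sigma\le1$, eigenvalue $i+1$ of $\widehat\Sigma$ is at most $3/(2i)+1/r$. For $u$ as in the statement, we conclude that $u^\top\Sigma u\le3/i+4/r\le7/i$. ∎

### A.2 The Direction Search

Condition on the factors and on the inputs of the search, which are independent of the replicates it uses. Then $y_t=\mu_t+z_t$, where $\mu_t=\Pi X_t^\star/(5R)$. The $z_t$ are centered Gaussian vectors with covariance at most $\sigma^2I$, independent across periods and replicates. Write $\mu=\mu_a$.

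**Proposition 2.** *Fix $\kappa\in(0,1)$ and let $\eta=(\kappa/16)^q/(q+1)$. There are $c_1,C_1>0$, depending only on $q$ and $\kappa$, with the following property. Suppose that $r\le T$, $a\in S$, $\|\mu\|\ge\kappa$, and $\|\mu_t\|\le1$ on $S$. Suppose that $\|\mu_t-\mu\|\le\eta$ for at least $7T/(r\eta^2)$ periods in $S$. Suppose also that either*

$$\sigma^{-2}\ge C_1\big(\sqrt N\log n+rN/T\big) \tag{A}$$

*or*

$$\sigma^{-2}\ge C_1\Big\{n^{1/q}+r\Big(\sqrt{\tfrac{N+r}T}+\tfrac{N+r}T+T^{-1/4}\Big)\Big\}\log^{q+2}n. \tag{B}$$

*Then, with probability at least $c_1$, some nonzero $v_j$ satisfies $v_j^\top\mu\ge c_1n^{-1/(2q)}\|v_j\|$.*

*Proof.* Call $t\in S$ *close* if $\|\mu_t-\mu\|\le\eta$. We take $C_1$ large, so that in particular $\sigma\le1$.

**Case (A).** We have $\langle y_t^1,y_a^2\rangle-\langle\mu_t,\mu\rangle=\langle z_t^1,y_a^2\rangle+\langle\mu_t,z_a^2\rangle$. With probability at least $3/4$, these errors are all $O((\sigma+\sigma^2\sqrt N)\sqrt{\log n})$, and hence at most $\kappa^2/8$.

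There are at least $\lceil T/r\rceil$ close periods, and each has $\langle\mu_t,\mu\rangle\ge\kappa^2-\eta\ge3\kappa^2/4$. So every selected period has $\langle\mu_t,\mu\rangle\ge\kappa^2/2$.

The noise in $v_0$ has mean squared norm at most $\sigma^2Nr/T$. Its norm is therefore at most $\kappa^2/4$ with probability at least $3/4$. With probability at least $1/2$, we obtain $v_0^\top\mu\ge\kappa^2/4$ and $\|v_0\|\le2$.

**Case (B), step 1: noise in the layers.** Given the earlier weights, $\Phi_j(x_1,\dots,x_j)$ is a linear map of norm at most one applied to $x_1\otimes\dots\otimes x_j$. The same is true of $H_j$ once $W_j$ is given. Let $d_j$ be the dimension of $H_j$, and put

$$h_{jt}=H_j(\mu_t,\dots,\mu_t),\qquad \Gamma_j=T^{-1}\sum_{t\in S}h_{jt}h_{jt}^\top .$$

The covariance of $y_t^1\otimes\dots\otimes y_t^j$ has norm at most $(1+\sigma^2)^j-1\le2^q\sigma^2$. The same bound holds for $H_j$ evaluated on new replicates.

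We apply Lemma 3 at layer $j$ with $w_t=\Phi_j(\mu_t,\dots,\mu_t)$. Call the layer *accurate* if the conclusion of that lemma holds. We claim that, given accurate earlier layers with nonempty blocks, layer $j$ is accurate with probability at least $1/2$.

At layer 1, take $s_1=\sigma^2$ and $s_2=\sigma^2N$. For $j\ge2$, the two tensor factors of $\Phi_j$ are independent, so

$$C_t\preceq2^q\sigma^2\big(h_{j-1,t}h_{j-1,t}^\top\otimes I+I\otimes h_{1t}h_{1t}^\top\big)+4^q\sigma^4I .$$

We may therefore take

$$s_1\lesssim\sigma^2(\|\Gamma_{j-1}\|+\|\Gamma_1\|+\sigma^2),\qquad s_2\lesssim\sigma^2(d_{j-1}+d_1+\sigma^2d_{j-1}d_1).$$

If $W_1$ or $W_{j-1}$ is a head, its dimension is at most $2\sigma^{-2}$. Then $s_1\lesssim\sigma^2$ and $s_2\lesssim\sigma^2r$. In this case, and at layer 1, the bound (3) is

$$O\Big(\sigma^2r\Big\{\sqrt{\tfrac{N+r}T}+\tfrac{N+r}T\Big\}\log^{q+2}n\Big).$$

If both are tails, then $\sigma^{-2}\le d<r$. Accuracy with $i=d$ gives $\|\Gamma_1\|,\|\Gamma_{j-1}\|\le7\sigma^2$. Thus $s_1\lesssim\sigma^4$ and $s_2\lesssim\sigma^4r^2$, and the bound (3) is

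$$O\Big(\big\{(\sigma^2rT^{-1/4})^2+(\sigma^2r\sqrt{r/T})^2\big\}\log^{q+2}n\Big).$$

By (B), both bounds are at most $1/2$. This proves the claim.

**Step 2: the target survives the forward pass.** Consider an accurate layer. Let $e$ be the norm of the component of $w_a$ orthogonal to the $r$ leading eigenvectors. Close periods satisfy $\|w_t-w_a\|\le\|\mu_t^{\otimes j}-\mu^{\otimes j}\|\le q\eta$. If $e>0$, take $u$ in the direction of that component to obtain

$$\frac7{r\eta^2}(e-q\eta)_+^2\le u^\top\Sigma u\le\frac7r .$$

Hence $e\le(q+1)\eta=(\kappa/16)^q$.

With probability at least $1/2$, the coin selects a block for which $\|h_{ja}\|\ge(\|w_a\|-e)/2$. At layer 1 this gives $\|h_{1a}\|\ge\kappa/4$. At later layers $\|w_a\|=\|h_{j-1,a}\|\|h_{1a}\|$, and induction gives $\|h_{ja}\|\ge(\kappa/16)^j$. In particular, the selected blocks are nonempty. Altogether,

$$\|h_{qa}\|\ge(\kappa/16)^q\quad\text{with probability at least }4^{-q}. \tag{5}$$

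**Step 3: the backward pass finds a direction.** This step is similar in spirit to the rounding arguments of Barak et al. (2014). Condition on weights for which the inequality in (5) holds. Put $h_{0a}=1$, $\omega_j=g_j^\top h_{ja}$, and $\gamma=(\kappa/32)n^{-1/(2q)}$.

By the Paley–Zygmund inequality, $|\omega_q|\ge\|h_{qa}\|/\sqrt{2r}\ge\gamma^q$ with probability at least $1/12$. The definition of $G_j$ gives $\omega_j=h_{j-1,a}^\top G_j\mu$, so

$$\omega_{j-1}=\omega_j+h_{j-1,a}^\top G_jz_a^j .$$

Given $g_q,\dots,g_j$, the last term is symmetric. Thus $|\omega_{j-1}|\ge|\omega_j|$ with conditional probability at least $1/2$. It follows that $|g_0|=|\omega_0|\ge\gamma^q$ with probability at least $2^{-q}/12$.

The weight matrices have orthonormal rows, so $\|G_j\|_F\le\|g_j\|$. Also, $G_j$ is independent of $z_a^j$. By Markov's inequality,

$$\|G_jz_a^j\|\le\gamma\|g_j\|/2\quad\text{for all }j,$$

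except with probability at most $4q\sigma^2/\gamma^2$. By (B), this probability is at most $2^{-q}/24$.

Suppose both events hold. Since $\|g_q\|=1$ and $|g_0|\ge\gamma^q$, some $j$ has $\|g_{j-1}\|\ge\gamma\|g_j\|>0$. For that $j$,

$$v_j^\top\mu=g_{j-1}^\top(g_{j-1}-G_jz_a^j)\ge\tfrac12\|g_{j-1}\|^2,\qquad \|v_j\|\le\|g_j\|\|g_{j-1}\| .$$

Hence $v_j\ne0$ and $v_j^\top\mu\ge(\gamma/2)\|v_j\|$. The overall success probability is at least $8^{-q}/24$. ∎

### A.3 Completion of the Proof

We always have $\operatorname{dist}(\varphi(f),\mathcal V)\le B\sqrt N$. To prove (1), we may therefore assume that $n$ is large and $n^\epsilon\bar\rho<1$. In particular, $T^\alpha>n^\epsilon$.

**Choice of scales.** With $\Lambda,m_0$ from Lemma 2, set $\kappa=1/(20\Lambda)$, define $\eta$ as in Proposition 2, and let $m=\lceil\max\{m_0,\Lambda/\eta\}\rceil$. These are constants. Put $T_*=\min\{T,\sqrt{NT},NT^{1/4}\}$, and distinguish two cases.

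- If $T_*^{-\alpha}>N^{-1/2}$, let $k$ be the largest $K$th power of an integer not exceeding $T^{1-\alpha}$. Here $\bar\rho\gtrsim N^{-1/2}+T^{-\alpha}$, and we use (A).
- Otherwise, let $k$ be the largest such power not exceeding $T_*^{1-\alpha}$. Here $\bar\rho\ge T_*^{-\alpha}$ and $k\le T_*/\sqrt N\le\sqrt T$, and we use (B).

In both cases, $k^{-2\beta/K}\lesssim\bar\rho$ and $T/k\ge n^\epsilon$. We follow the training run with width

$$r=\lceil14m^Kk/(c_0\eta^2)\rceil\le T .$$

In the first case, the right side of (A) is $O(N\bar\rho\log n)$. In the second, $r\lesssim\sqrt T$, so the expression in braces in (B) is $O(n^{1/q}+kN/T_*)=O(n^{1/q}N\bar\rho)$.

Set $R_*^2=n^\epsilon N\bar\rho\in[1,N]$. Recall that $L\lesssim n^{1/q}\log^3n$ and $2/q<\epsilon$. For large $n$ and every $R\ge R_*$, the relevant condition (A) or (B) therefore holds, and

$$\Delta\le\eta R\le R/4,\qquad 4L\le R. \tag{6}$$

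By a Chernoff bound, with probability at least $1-e^{-cn^\epsilon}$, every subcell contains at least $c_0T/(2m^Kk)\ge7T/(r\eta^2)$ of the factors. Condition on such factors, and fix the sets $A_Q$ of Lemma 2.

**Induction over rounds.** Let $\mathcal I(R)$ be the statement that

$$\operatorname{dist}(\varphi(f),V_{A_Q})\le R\quad\text{for every cell }Q\text{ and every }f\in Q .$$

It holds before the first round because $2^J\ge B\sqrt N$. Suppose it holds at the start of a round with $R\ge R_*$.

Apply Lemma 1 to the refit with $s^2=p=L$ and $x=\log^2n$. There are at most $T^D$ subspaces, and $\log^2n=o(L)$. Except with probability $Te^{-\log^2n}$, we get

$$\max_t\|\widetilde X_t-X_t^\star\|\le R+4L\le2R. \tag{7}$$

Fix a cell $Q$ and let $A=A_Q$. By (7), the set $S_A$ contains every period whose factor lies in $Q$. Also, every $t\in S_A$ has $\operatorname{dist}(X_t^\star,V_A)\le5R$. Since $V_A$ only grows, $\|\mu_t\|\le1$ on $S_A$ throughout the round.

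Fix $a\in A$. By Lemma 2(ii) and (6), each period with its factor in the subcell of $F_a$ satisfies

$$\|\mu_t-\mu_a\|\le(\Lambda R/m+\Delta)/(5R)\le\eta .$$

Proposition 2 thus applies to every search with target $a$, as long as $\|\mu_a\|\ge\kappa$.

We now use the boosting principle (Freund and Schapire, 1997). Conditional on the past, each such search reduces $\|\mu_a\|^2$ by at least $c_1^2n^{-1/q}$ with probability at least $c_1$. No search increases it. At most $c_1^{-2}n^{1/q}=o(M)$ such reductions can occur. By comparison with a binomial variable, $\|\mu_a\|<\kappa$ after $M$ searches, except with probability $e^{-cM}$.

When this holds for all $a\in A$, we have $\max_{a\in A}\operatorname{dist}(X_a^\star,V_A)\le R/(4\Lambda)$. Lemma 2(i) and (6) then give $\mathcal I(R/2)$. The failure probabilities, summed over all rounds, cells, and anchors, are at most $n^{-2}$ for large $n$.

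**Conclusion.** Consider the round with $R_*\le R<2R_*$. By (7), the dictionary element $\operatorname{span}\{\widetilde X_a:a\in A_Q\}$ is within $2R$ of each $X_a^\star$, $a\in A_Q$. By Lemma 2(i), it is within $2\Lambda R+\Delta\lesssim R_*$ of $\varphi(f)$ for every $f\in Q$. This proves (1).

Since $|\mathcal V|\le(J+1)T^{D+1}$, integrating the tail bound of Lemma 1 gives

$$\mathbb E\|\widehat g(\varphi(f)+U)-\varphi(f)\|^2\lesssim\mathbb E\operatorname{dist}(\varphi(f),\mathcal V)^2+\log n\lesssim n^\epsilon N\bar\rho .$$

Finally, the two halves of the sample are independent, and halving $T$ changes $\bar\rho$ by at most a constant factor. This proves (2). ∎

## Appendix B: Proofs of the Lower Bounds

In this appendix the factors are uniform. Fix a smooth function $\psi\not\equiv0$ with compact support in $(0,1)^K$ and $|\psi|\le1$. Choose it to change sign under the reflection $f_1\mapsto1-f_1$. For a partition into $k$ cells $Q_1,\dots,Q_k$, let $\psi_j$ be its rescaled copy on $Q_j$. By scaling and the disjointness of the supports, there is $c_\psi>0$ such that

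$$\varphi=\sum_j\psi_j\theta_j\ \text{ satisfies Assumption 2 whenever }\ \max_j\|\theta_j\|_\infty\le c_\psi k^{-\beta/K}. \tag{8}$$

### B.1 Proof of Proposition 1

First take $\varphi_i(f)=cf_1/\sqrt N$ for a small constant $c$. A sufficient statistic in period $t$ is $cF_{t1}$ plus standard Gaussian noise. The Bayes loss per period is a positive constant, so $\mathcal R\gtrsim N^{-1}$.

Next take $k\asymp T^{1-\alpha}$ and $\delta=c_\psi k^{-\beta/K}$, so that $\delta^2\asymp k/T$. In (8), let the entries of the $\theta_j$ be independent random signs times $\delta$, and reveal the factors. Each sign in cell $j$ is observed in Gaussian noise with signal-to-noise ratio $e_j=\delta^2\sum_t\psi_j(F_t)^2$. Its contribution to the Bayes loss is $e_j$ times its mean posterior variance.

We have $\mathbb Ee_j\asymp1$ and $\mathbb Ee_j^2\lesssim1$. So $e_j$ lies in a fixed compact subinterval of $(0,\infty)$ with probability bounded below. Each of the $Nk$ signs therefore contributes at least a constant, and $\mathcal R\gtrsim k/T\asymp T^{-\alpha}$.

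For the last claim, let $N'\in(N/2,N]$ be a power of two, and take $k\asymp N^{1-\alpha}$ with $k\le N'$. Let the $\theta_j$ be distinct columns of a Hadamard matrix of order $N'$, padded with zeros and multiplied by $c_\psi k^{-\beta/K}$. Then $\Gamma=\mathbb EX_t^\star X_t^{\star\top}$ has $k$ nonzero eigenvalues, each of order $Nk^{-1-2\beta/K}\asymp1$. The best linear reconstruction has loss $\operatorname{tr}\{\Gamma(\Gamma+I)^{-1}\}\asymp k\asymp N^{1-\alpha}$. ∎

### B.2 Proof of Theorem 2

We place the planted submatrix in one cell of the factor space and simulate the other cells. An estimator cannot tell which cell is the planted one, so a small average error reveals the planted direction.

Let $u=\log N$. Let $k$ be the largest power of $2^K$ not exceeding $\min\{\sqrt T,(NT)^{(1-\alpha)/2}\}$. Let $b$ be the smallest power of two that is at least $u\sqrt T/k$. Set

$$k_1=\lfloor\sqrt N/u\rfloor,\qquad k_2=\lceil\sqrt T\rceil,\qquad T'=k_2bk/2\asymp uT .$$

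These parameters meet the conditions of Assumption 3. Define

$$\delta^2=\frac{k_1}{u^2Nb}\asymp\frac k{u^4\sqrt{NT}}\asymp u^{-4}\min\{N^{-1/2},(NT)^{-\alpha/2}\}.$$

In view of Proposition 1, it suffices to rule out a polynomial-time estimator with $\mathcal R(\widehat X)=o(\delta^2)$ along a subsequence. Given such an estimator, we construct a test.

**Step 1: Gaussian entries.** Let $\phi_\nu$ be the $\mathcal N(\nu,1)$ density, with $\nu=\sqrt2/u$. Replace each one in the binary matrix by a draw from $\phi_\nu$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_\nu)_+$. Rejection sampling from $\phi_0$, stopped after $N$ trials, does this with failure probability at most $2^{-N}$.

The function $2\phi_0-\phi_\nu$ is negative only for $x>(\log2)/\nu$, so its negative part has mass $O(e^{-cu^2})$. Each fair bit thus becomes $\mathcal N(0,1)$ up to $O(e^{-cu^2})$ in total variation. The total error is $o(1)$, and we disregard it.

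Call the resulting matrix $Z^0$. Draw a standard Gaussian matrix $G$ and a uniformly random $N\times N$ orthogonal matrix $O$. Put

$$Z=O(Z^0+G)/\sqrt2,\qquad Z'=O(Z^0-G)/\sqrt2 .$$

Their noises are independent standard Gaussian matrices, independent of their means. Under the null, both means vanish. Under the alternative, the $k_2$ planted columns of both matrices have a common mean $\mu_1$, which is uniform on the sphere of radius $\sqrt{k_1}/u$. All other columns have mean zero.

**Step 2: spreading the signal.** Divide each column group of $Z$ into $k/2$ blocks of $b$ columns. Multiply each block on the right by an orthogonal Hadamard matrix. The noise distribution is unchanged. Under the alternative, each group has one planted column. So exactly a fraction $2/k$ of the columns now have mean $\pm\mu_1/\sqrt b$. Call them *marked*.

Draw $T$ columns $x_1,\dots,x_T$ without replacement. For $T$ draws from a two-color urn of size $T'$, the color sequences with and without replacement are within $4T/T'$ in total variation (Diaconis and Freedman, 1980, Theorem 4). Since $T/T'\to0$, the marks are i.i.d. Bernoulli$(2/k)$ up to $o(1)$.

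**Step 3: a factor model.** Draw $\mu_2,\dots,\mu_{k/2}$ independently and uniformly from the same sphere. Independently for each $t$, keep $x_t$ with probability $1/2$. Otherwise, draw $j$ uniformly from $[k/2]$, and replace $x_t$ by a draw from $\mathcal N(\mu_j/\sqrt b,I)$ if $j\ge2$, or from $\mathcal N(0,I)$ if $j=1$. Finally, set

$$X_t=\psi(\xi_t)x_t+\sqrt{1-\psi(\xi_t)^2}\;z_t,$$

where the $\xi_t$ are uniform on $[0,1]^K$ and the $z_t$ are standard Gaussian, all independent.

Under the alternative with i.i.d. marks, each of $\mu_1,\dots,\mu_{k/2}$ is used with probability $1/k$. The mean is zero otherwise. The noise in $X_t$ is standard Gaussian, and the symmetry of $\psi(\xi_t)$ absorbs the Hadamard signs. Hence $(X,\mu_1)$ is within $o(1)$ in total variation of its law in the factor model with uniform factors and random loadings

$$\varphi=b^{-1/2}\sum_{j\le k/2}\psi_j\mu_j. \tag{9}$$

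**Step 4: the estimator finds $\mu_1$.** Work in model (9). A coordinate of a uniform unit vector exceeds $u/\sqrt N$ in absolute value with probability at most $2e^{-u^2/2}$. So the event $\mathcal E=\{\max_j\|\mu_j\|_\infty^2\le k_1/N\}$ has probability tending to one. Since $k^{1+2\beta/K}\le\sqrt{NT}$, on $\mathcal E$ we have

$$\|\mu_j\|_\infty^2/b\le k/(u^2\sqrt{NT})\le u^{-2}k^{-2\beta/K}.$$

By (8), Assumption 2 holds on $\mathcal E$ for large $N$. Therefore $\mathbb E[1_{\mathcal E}\|\widehat X-X^\star\|_F^2]=o(NT\delta^2)$.

Permute the first $k/2$ cells together with their vectors $\mu_j$ and the factors they contain. This preserves the law of the model and leaves $X$, $X^\star$, and $\mathcal E$ unchanged. These cells thus contribute equally to the expected loss, and

$$\mathbb E\Big[1_{\mathcal E}\sum_{t:F_t\in Q_1}\|\widehat X_t-X_t^\star\|^2\Big]=o(NT\delta^2/k).$$

On the other hand, $T/k\to\infty$, so Chebyshev's inequality gives

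$$\sum_{t:F_t\in Q_1}\|X_t^\star\|^2=N\delta^2\sum_t\psi_1(F_t)^2=(1+o_P(1))\,\frac{NT\delta^2}k\int\psi^2 .$$

With probability tending to one, some $t$ with $F_t\in Q_1$ therefore satisfies $\|\widehat X_t-X_t^\star\|<\|X_t^\star\|/2$. For this period, $X_t^\star$ is a nonzero multiple of $\mu_1$. Consequently,

$$\widehat X_t\ne0\quad\text{and}\quad|\langle\widehat X_t,\mu_1\rangle|\ge\tfrac12\|\widehat X_t\|\|\mu_1\|\quad\text{for some }t. \tag{10}$$

This event depends only on $(X,\mu_1)$ and the estimator's own randomness. It therefore also has probability tending to one for the panel constructed under the alternative.

**Step 5: the test.** Reject the null if $|\langle\widehat X_t,Z_j'\rangle|>u\|\widehat X_t\|$ for some $t\in[T]$ and $j\in[T']$.

Under either hypothesis, the noise in $Z'$ is independent of $\widehat X$. Except with probability $2TT'e^{-u^2/2}=o(1)$, it contributes at most $u\|\widehat X_t\|$ to each of these inner products. The probability of rejection under the null thus tends to zero.

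Under the alternative, $\|\mu_1\|\asymp N^{1/4}u^{-3/2}$ exceeds $4u$ for large $N$. By (10), any planted column $j$ leads to rejection with probability tending to one.

All five steps run in polynomial time, which contradicts Assumption 3. ∎
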